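\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Dd}{D_{\rm d}}
\newcommand{\gd}{\gamma_{\rm d}}
\newcommand{\zd}{\zeta_{\rm d}}
\newcommand{\rc}{r_{\rm c}}
\newcommand{\tU}{\widetilde U}
\newcommand{\Real}{\mathrm{Re}\,}

\title{The asymptotics of the tree reconstruction threshold\\
for coloring problems at positive temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cavity method locates the clustering transition of a random constraint satisfaction problem at the threshold of a reconstruction problem on a tree. For hard constraints, Budzynski and Semerjian predicted that hypergraph bicoloring and graph coloring share the same three-term expansion of this threshold, and they asked what happens at positive temperature. We answer this rigorously for the $q$-coloring of $k$-uniform Poisson hypertrees, at any fixed inverse temperature $0<\beta<\infty$. As $kq\to\infty$ the threshold degree is asymptotic to $q^{k-1}\min_{0<\rho\le1}(\ln k+\rho\ln q)/G(\rho)$, where $G$ is Gallager's function for a Poisson channel. The two models thus differ already at leading order, and a critical value of $\ln q/\ln k$ separates them. Below this value, and in particular for bicoloring, the expansion is $\ln\kappa+\frac12\ln\ln\kappa+\gd(\beta)+o(1)$ in suitable units, with $\kappa=(k-1)(q-1)$ and a constant that does not depend on $q$. For finite ratios above it we find the second term, and enclose the constant in an interval that is exponentially narrow at high temperature. For fixed $k$ and large $q$, which covers the Potts antiferromagnet, the first correction is of order $\sqrt{\ln q\,\ln\ln q}$, and we obtain it and the next term in closed form.
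\end{abstract}

\tableofcontents

\section{Introduction}

In the hypergraph coloring problem each of $N$ variables takes one of $q$ colors, and each of $\alpha N$ hyperedges asks that its $k$ variables do not all have the same color. Graph coloring is the case $k=2$ and hypergraph bicoloring the case $q=2$. At inverse temperature $\beta$ a monochromatic hyperedge is allowed, at the price of a factor $\theta=e^{-\beta}$ in the weight of the configuration. For $k=2$ this is the Potts antiferromagnet.

When the hypergraph is random, the cavity method predicts that this measure breaks into many clusters beyond a line in the $(\alpha,\beta)$ plane, the clustering or dynamic transition~\cite{KMRSZ}. The line marks the onset of long-range point-to-set correlations, which slow down equilibrium dynamics~\cite{MS}. It is computed as the threshold of a reconstruction problem: a color is broadcast from the root of a Poisson tree, and one asks whether distant generations remember it~\cite{MM}. For the Potts antiferromagnet, the equality of the tree threshold and the point-to-set threshold of the random graph is a theorem~\cite{CEJKK}. All our statements concern the tree.

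At zero temperature the asymptotics of the threshold are well understood. The bounds of~\cite{Sly,SlyZhang,MRT} led to the scales $q(\ln q+\ln\ln q+\gamma)$ and $2^{k-1}(\ln k+\ln\ln k+\gamma)$ for the mean degree in graph coloring and in bicoloring. A similar scale is expected for all $k$ and $q$~\cite{GDSZ}. Budzynski and Semerjian~\cite{BS} derived, non-rigorously, the same limiting recursion for both models, and from it the common constant $\gamma\approx0.871$. Wang, Yin, Yu and Zhang~\cite{WYYZ} have since proved that such a recursion gives the reconstruction threshold of $k$-SAT. The conclusion of~\cite{BS} asks how far this universality extends, and whether the mechanism behind it, soft fields that become asymptotically hard, survives at positive temperature.

Much less is known there. For Potts models, entropy contraction gives sufficient conditions for non-reconstruction~\cite{FK,GP}, and the limit of large degree at fixed $q$ is treated in~\cite{SlyPotts}. A reconstruction estimate with pinned vertices, for $\beta\ge4\ln\ln q$, appears in~\cite{masked}. In the fully connected Ising $p$-spin model the transition is predicted by a scalar Gaussian equation~\cite{FLPR}, and shattering is proved down to its leading order at large $p$~\cite{EA}. We know of no earlier expansion of the threshold for the coloring models at fixed $\beta$.

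We obtain such expansions here, for the whole family of values of $k$ and $q$. The leading term has a simple explanation. Suppose that the colors of the children of the root are known. For each color, count the hyperedges whose $k-1$ children all have this color. The count is Poisson, with a mean $D\approx\alpha k/q^{k-1}$ for the wrong colors and $\theta D$ for the true one. Guessing the root thus means decoding one of $q$ orthogonal words sent through a Poisson channel. The error probability of such a problem is given by Gallager's reliability function~\cite{Gallager,Wyner}. Up to factors subexponential in $D$ it equals $\min_{0\le\rho\le1}q^\rho e^{-DG(\rho)}$, where
\begin{equation}
G(\rho)=\rho+\theta-(1+\rho)\,\theta^{1/(1+\rho)} .
\label{eq_G}
\end{equation}
One error among its $k-1$ children spoils a hyperedge, so the transition should occur when this probability is about $1/k$. We prove that it does.

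The finer asymptotics depend on the optimal $\rho$. When $\rho=1$, an uncertain vertex hesitates between two colors, and the reweighting with exponent $1/2$ introduced in~\cite{BS} is the right tool. When $0<\rho<1$ it hesitates between many colors, and the exponent must be replaced by $1/(1+\rho)$. When $\rho\to0$ it carries almost no information. Bicoloring belongs to the first regime and graph coloring to the last. At zero temperature $G(\rho)=\rho$ and the optimum is always $\rho=1$, which suggests why the two models agree there. The fields are asymptotically hard above the threshold in all three regimes.

Several ingredients come from earlier work. The contraction of weak correlations follows the scheme of~\cite{Sly,MRT}. Reconstruction was proved by exhibiting a channel that the recursion improves in~\cite{SlyZhang,WYYZ}. For a single step with known children, the prefactors and the Gaussian correction that we meet are familiar in coding theory~\cite{AW,PPV}. Our task is to control the recursion for imperfect children, uniformly in the depth.

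Section~\ref{sec_def} defines the problem and states the theorems. Section~\ref{sec_step} analyzes one step of the recursion at large $k$, and Section~\ref{sec_n} iterates it. Section~\ref{sec_concl} lists open questions. The Appendix treats the limit of many colors, including graph coloring.

\section{The tree reconstruction problem at positive temperature}
\label{sec_def}

\subsection{The recursive distributional equation}

Throughout the paper $\beta\in(0,\infty)$ is fixed, $\theta=e^{-\beta}$, $u=1-\theta$, and $k,q\ge2$. Each vertex of the tree has a Poisson number of descendant hyperedges, of mean $\alpha k$, and each of them contains $k-1$ new vertices. The root has a uniform color. Below a vertex of color $\sigma$, the children in a hyperedge receive the colors $\sigma_1,\dots,\sigma_{k-1}$ with probability
\[
\frac{1-u\,\ind(\sigma_1=\dots=\sigma_{k-1}=\sigma)}{q^{k-1}-u} .
\]
Our control parameter is the reduced degree $D=\alpha k/(q^{k-1}-u)$.

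A \emph{channel} is a noisy observation of a uniform color $\sigma$. We identify it with the law $W$ of the posterior distribution $\eta$ of $\sigma$, and consider only laws that are invariant under permutations of the colors. Given $\sigma$, the posterior has law $q\eta(\sigma)W(\dd\eta)$. We write
\[
T=\eta(\sigma),\qquad R=\frac{1-T}{T}
\]
for the posterior weight of the true color and for the odds against it. A channel is a \emph{degradation} of another if it can be simulated from the output of the latter. By Jensen's inequality, degradation can only decrease $\E T=\int\sum_a\eta(a)^2\,\dd W$.

Suppose that the children of the root are observed independently through $W$, and call $\cB W$ the resulting channel for the root. To a hyperedge whose children have posteriors $\eta_1,\dots,\eta_{k-1}$, attach the vector $A(a)=\prod_j\eta_j(a)$. Summing over the colors of the children shows that, given the root color $\sigma$, these vectors form a Poisson process of intensity
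\begin{equation}
(1-uA(\sigma))\,\Lambda(\dd A),\qquad
\Lambda=Dq^{k-1}\times(\text{law of $A$ under }W^{\otimes(k-1)}).
\label{eq_B}
\end{equation}
The posterior of the root is proportional to the product of the factors $1-uA(a)$ over this process. For any function $f$,
\begin{equation}
\int A(a)f(A(a))\,\dd\Lambda=D\,\E f(Y),\qquad Y=T_1\cdots T_{k-1},
\label{eq_bias}
\end{equation}
where the $T_j$ are independent copies of $T$.

Let $W_0$ be the noiseless channel. Then $W_n=\cB^nW_0$ describes the observation of the tree and of the colors of its $n$-th generation. The map $\cB$ preserves degradation, and $W_{n+1}$ is a degradation of $W_n$. There is \emph{reconstruction} if $\lim_n\E_{W_n}T>1/q$. Deleting hyperedges at random is a degradation, so there is a threshold $\Dd=\Dd(k,q,\beta)$ with reconstruction above it and none below.

\subsection{The results}
\label{sec_results}

The function $G$ of~(\ref{eq_G}) is increasing and strictly concave, with $G(0)=0$, $G(1)=(1-\sqrt\theta)^2$ and
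\[
G'(\rho)=1-\theta^s(1+s\beta),\qquad s=\frac1{1+\rho}.
\]

\begin{theorem}
\label{th_lead}
Fix $\beta\in(0,\infty)$ and let $kq\to\infty$ in an arbitrary way. Then
\[
\Dd=(1+o(1))\,D_*,\qquad D_*=\min_{0<\rho\le1}\frac{\ln k+\rho\ln q}{G(\rho)} .
\]
\end{theorem}

The stationarity condition for this minimum is $\ln q/\ln k=G'/(G-\rho G')$. Its right side decreases from $+\infty$ at $\rho=0$ to
\[
\rc=\frac{G'(1)}{G(1)-G'(1)}=\frac{e^{\beta/2}-1-\beta/2}{e^{-\beta/2}-1+\beta/2}
\]
at $\rho=1$. The minimizer is thus $\rho=1$ if $\ln q/\ln k\le\rc$. Otherwise it lies in $(0,1)$, and $\ln q=D_*G'(\rho)$.

The finer results involve the functions
\begin{align}
\phi_z(R)&=(1+R)^{1-z}(\theta+R)^z-R-\theta^z &&(z\in\mathbb C,\ R\ge0),\nonumber\\
Q(s)&=\frac{\sin\pi s}{\pi}\int_\theta^1t^{s-2}(1-t)^{1-s}(t-\theta)^s\,\dd t &&(0<s<1).\nonumber
\end{align}
Let $\Omega=\frac{2\pi}\beta\mathbb Z$. For $\omega\in\Omega$ put $K_\omega(X)=2e^{X/2}\,\Real\phi_{1/2+i\omega}(e^{-X})$, which is $O(e^{-|X|/2})$. Given $\zeta>0$, define even, $\beta$-periodic positive measures on $\mathbb R$ by
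\begin{equation}
\mu_0=0,\qquad
\int_{[0,\beta)}e^{i\omega X}\,\dd\mu_{n+1}(X)=\zeta\exp\left[\int_{\mathbb R}K_\omega\,\dd\mu_n\right]
\quad(\omega\in\Omega).
\label{eq_reduced}
\end{equation}
The difference $K_0-K_\omega$ has the form $a(X)(1-\cos\omega y(X))$ with $a\ge0$. The right side is therefore a positive definite sequence, and $\mu_{n+1}$ exists by Herglotz's theorem. Let $\zd$ be the supremum of the $\zeta$ for which the masses $m_n=\mu_n([0,\beta))$ remain bounded.

\begin{theorem}
\label{th_pair}
Fix $\beta\in(0,\infty)$. Let $k\to\infty$ with $\ln q/\ln k\to r\in[0,\rc)$, and put $\kappa=(k-1)(q-1)$. Then
\[
(1-\sqrt\theta)^2\,\Dd=\ln\kappa+\tfrac12\ln\ln\kappa+\gd(\beta)+o(1),
\]
where $e^{-\gd(\beta)}=2\sqrt\pi\,\theta^{1/4}(1-\sqrt\theta)\,\zd$. Moreover
\begin{equation}
e^{\gd(\beta)-1}=\frac{\sqrt\pi\,Q(1/2)}{\beta\,\theta^{1/4}(1-\sqrt\theta)}\,(1+\epsilon)
\qquad\text{with}\quad|\epsilon|\le\sum_{j\ge1}\frac2{\cosh(2\pi^2j/\beta)} .
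\label{eq_gamma}
\end{equation}
\end{theorem}

This covers every fixed $q$. The bound on $\epsilon$ is below $3\cdot10^{-4}$ for $\beta\le2$, and $\gd(\beta)\to1+\ln(\sqrt\pi/4)$ as $\beta\to0$.

\begin{theorem}
\label{th_many}
Fix $\beta\in(0,\infty)$ and let $k\to\infty$ with $\ln q/\ln k\to r\in(\rc,\infty)$. Let $\rho$ be the minimizer in Theorem~\ref{th_lead} and $s=1/(1+\rho)$. Then
\begin{gather*}
G(\rho)\,\Dd=\ln k+\rho\ln q+\frac{1-\rho}2\ln D_*+1+\ln H+\Delta,\\
H=\left(\frac{|\Gamma(-s)|}{\beta\sqrt{2\pi\theta^s}}\right)^{1+\rho}\Gamma(1-\rho)\,Q(s),
\end{gather*}
where $\Delta$ remains bounded. If $\varepsilon_\beta=\sum_{j\ge1}\sqrt{2\pi/\sinh(2\pi^2j/\beta)}$ is less than $1$, all limit points of $\Delta$ lie in $[2\ln(1-\varepsilon_\beta),2\ln(1+\varepsilon_\beta)]$.
\end{theorem}

For $\beta\le1$ one has $\varepsilon_\beta<2\cdot10^{-4}$.

\begin{theorem}
\label{th_graph}
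Fix $\beta\in(0,\infty)$ and $k\ge2$, and let $q\to\infty$. With $I=1-\theta-\beta\theta$ and $V=\beta^2\theta$,
\[
I\,\Dd=\ln q+\sqrt{\frac VI\,\ln q\left(\ln\ln q+2+\ln\frac{(k-1)^2I}{2\pi V}+o(1)\right)} .
\]
\end{theorem}

By monotonicity in $D$, the proofs only need values of $D$ of order $\ln(kq)$, and we assume this from now on. The letters $c,C$ denote positive constants that do not depend on $k$, $q$, the depth or the channel. Estimates are understood for $kq$ large enough.

\subsection{The decay of weak correlations}

\begin{lemma}
\label{lem_decay}
If $(\E_{W_n}T)^{k-1}\le\theta/(16D)$ for some $n$, there is no reconstruction.
\end{lemma}

\begin{proof}
The quantity $\chi(W)=q\,\E T-1$ is the $\chi^2$ divergence of the law of the output given the color $1$ from its unconditional law. By convexity it is at most the divergence between the laws given the colors $1$ and $2$. For Poisson processes of intensities $\lambda_1,\lambda_2$ this divergence is $\exp[\int(\lambda_1-\lambda_2)^2/\lambda_2]-1$. Under $W^{\otimes(k-1)}$, the variables $A(1)$ and $A(2)$ have the same mean and the variance $q^{2-2k}[(1+\chi(W))^{k-1}-1]$. Hence~(\ref{eq_B}) gives
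\[
\ln(1+\chi(\cB W))\le\frac{4D}\theta\,q^{1-k}\left[(1+\chi(W))^{k-1}-1\right].
\]
For $W=W_n$ the right side is at most $1/4$, so $\chi(W_{n+1})<1/3$. When $\chi(W)\le1/3$, the right side is at most $CDk\,(4/(3q))^{k-1}\chi(W)$. The coefficient tends to $0$ as $kq\to\infty$, so $\chi$ decays geometrically from then on.
\end{proof}

\section{The large $k$ limit for one step of the recursion}
\label{sec_step}

In this section $k\to\infty$ and $\ln q/\ln k\to r<\infty$.

\subsection{The reduced order parameter and the decoupling of the colors}

We measure the imperfection of a channel by a number and by a function of $v>0$:
\[
x=x(W)=(k-1)D\,\E[1-T],\qquad U_W(v)=(k-1)D\,\E\min(v,R).
\]
They satisfy $x\le U_W(1)$ and $U_W(v)\le(1+v)x$. We also have
\begin{equation}
\E\min(v,R)=\int\sum_a\min\big(v\eta(a),1-\eta(a)\big)\,\dd W .
\label{eq_risk}
\end{equation}
This is the least expected loss of an observer who outputs a list of colors, pays $1$ for each wrong color listed, and pays $v$ if the true one is missing. It increases under degradation, and it never exceeds $\min(v,q-1)$.

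Let $f\in C^2[0,1]$ and $\phi(R)=f(1/(1+R))-f(1)$. Then $\phi(R)=-\int_0^\infty\min(v,R)\phi''(v)\,\dd v$, so that
\begin{equation}
(k-1)D\,\E\phi(R)=-\int_0^\infty U_W(v)\,\phi''(v)\,\dd v,\qquad|\phi''(v)|\le\frac{C_f}{(1+v)^3}.
\label{eq_rep}
\end{equation}

Let $\cM W$ be the channel that outputs $q$ independent Poisson processes, one for each color. The process of the true color $\sigma$ has intensity $(1-uA(\sigma))\Lambda$, and the others have intensity $\Lambda$. In the process of color $a$, only the coordinates $A(a)$ are informative.

\begin{lemma}
\label{lem_dec}
(a) Uniformly in $W$ and $v$, $|U_{\cB W}(v)-U_{\cM W}(v)|\le o(1)(1+v)$.

(b) If $U_W\le U_{W^*}$ everywhere, then $U_{\cM W}\le U_{\cM W^*}$ everywhere.
\end{lemma}

\begin{proof}
(a) Partition the vectors $A$ into sets $S_1,\dots,S_q$ according to their first largest coordinate. For $a\ne b$, exchangeability gives $\int\eta(a)\eta(b)\,\dd W\le q^{-2}$. Hence
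\[
\int_{A\notin S_a}A(a)^2\,\dd\Lambda\le\sum_{b\ne a}\int A(a)A(b)\,\dd\Lambda\le Dq^{2-k}.
\]
The total variation distance between two Poisson processes is at most $[\int(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2]^{1/2}$. In both channels we may therefore replace the factor $1-uA(\sigma)$ by $1-uA(\sigma)\ind(A\in S_\sigma)$, at a cost $(Dq^{2-k})^{1/2}$ in total variation.

After this replacement the two channels are equivalent. Indeed, in the second one the points of process $a$ outside $S_a$ are independent of everything else, and the union of the remaining points has the law of the output of the first. The loss in~(\ref{eq_risk}) is at most $q+v$, and $kDq\,(Dq^{2-k})^{1/2}\to0$.

(b) We have $\min(v\eta,1-\eta)=v\eta-(1+v)(\eta-\frac1{1+v})_+$, and $\eta(1)$ has mean $1/q$ under both $W$ and $W^*$. The hypothesis thus says that $\eta^*(1)$ is smaller than $\eta(1)$ in the convex order. By Strassen's theorem~\cite{Strassen} they can be coupled so that $\E[\eta(1)\,|\,\eta^*(1)]=\eta^*(1)$. Products of independent copies give a coupling of the scalars $A=A(1)$ and $A^*=A^*(1)$ with $\E[A\,|\,A^*]=A^*$.

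In each of the $q$ processes, replace every informative coordinate $A$ by an $A^*$ drawn from its conditional law given $A$. This maps the marginal intensities $\Lambda$ and $(1-uA)\Lambda$ to $\Lambda^*$ and $(1-uA^*)\Lambda^*$. So $\cM W^*$ is a degradation of $\cM W$.
\end{proof}

By~(\ref{eq_rep}) and part (a), quantities of the form $(k-1)D\,\E\phi(R)$, including $x$, differ by $o(1)$ between $\cB W$ and $\cM W$. We shall compute them for $\cM W$.

\subsection{Reweighted probability distributions}

Let $P_0$ and $P_1$ be the laws of the process of one color when this color is wrong and when it is true. Their log-likelihood ratio is $\ell=uD+\sum\ln(1-uA)$, the sum running over the informative coordinates. If the true color is $1$, then for $\cM W$
\[
R=\sum_{a=2}^qe^{\ell_a-\ell_1},
\]
where the $\ell_a$ are independent, $\ell_1$ is drawn from $P_1$ and the others from $P_0$.

Put $Z(z)=\E_0e^{z\ell}$, and for $0\le s\le1$ let $P_s=e^{s\ell}P_0/Z(s)$. By~(\ref{eq_bias}),
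\begin{equation}
Z(z)=\exp[D\,\E f_z(Y)],\qquad f_z(y)=\frac{(1-uy)^z-1+zuy}y .
\label{eq_Z}
\end{equation}
The function $f_z$ is smooth on $[0,1]$ because $u<1$, and $f_z(1/(1+R))-f_z(1)=\phi_z(R)$. Define
\[
\psi(z)=f_z(1)=\theta^z-1+zu,\qquad J_W(z)=(k-1)D\,\E\phi_z(R).
\]
For $s=1/(1+\rho)$ one checks that
\begin{gather}
G(\rho)=-\psi(s)/s,\qquad G'(\rho)=s\psi'(s)-\psi(s),\nonumber\\
\Real\psi(s+i\omega)=\psi(s)-\theta^s(1-\cos\beta\omega).
\label{eq_psi}
\end{gather}

\begin{lemma}
\label{lem_Z}
Let $x\le\sqrt D$, let $z$ range over a compact subset of $\mathbb C$, and let $s$ range over a compact subset of $(0,1)$.

(a) $Z(z)=\exp[D\psi(z)+J_W(z)+O(x^2/D)]$, and $|J_W(z)|+|J_W'(z)|\le Cx$.

(b) $J_W(s)\ge cx$, and $\Real J_W(s+i\omega)\le J_W(s)$ for all $\omega\in\Omega$.

(c) The integral of $|Z(s+i\omega)|$ over any unit interval of $\omega$ is at most $CZ(s)/\sqrt D$.
\end{lemma}

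\begin{proof}
(a) A function $f\in C^2[0,1]$ satisfies $|f(ab)-f(a)-f(b)+f(1)|\le C(1-a)(1-b)$. Applying this to the successive factors of $Y$ gives
\[
\E f(Y)-f(1)=(k-1)\big(\E f(T)-f(1)\big)+O(x^2/D^2).
\]
The bounds on $J_W$ hold because $f_z$ and $\partial_zf_z$ are Lipschitz in $y$.

(b) The series $f_s(y)=-\sum_{j\ge2}|\binom sj|u^jy^{j-1}$ shows that $f_s'\le-c$. Moreover $\Real f_{s+i\omega}(y)\le f_s(y)$, with equality at $y=1$ if $\omega\in\Omega$.

(c) We have $|Z(s+i\omega)|/Z(s)=\exp[-\int(1-\cos\omega t)\,\dd\pi(t)]$, where $\pi$ is the image of $(1-uA)^s\Lambda$ under $t=-\ln(1-uA)$. Since $\Pb(Y<1/2)\le2x/D$, Eq.~(\ref{eq_bias}) shows that $\pi$ gives a mass at least $cD$ to $[u/2,\beta]$. By Jensen's inequality the ratio is at most an average of $e^{-cD(1-\cos\omega t)}$ over $t\in[u/2,\beta]$. Each of these functions has integral at most $C/\sqrt D$ on a unit interval.
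\end{proof}

For bounded $x$, this lemma and~(\ref{eq_psi}) show that $|Z(s+i\omega)|$ consists of Gaussian peaks of width $D^{-1/2}$ centered on $\Omega$. We can apply Laplace's method to any finite number of peaks, and bound the remaining ones by (c).

We shall also use the identity, for $0<s<1$,
\begin{equation}
\phi_s(R)=\int_\theta^1\frac R{R+t}\,\dd\nu_s(t),\qquad
\dd\nu_s(t)=\frac{\sin\pi s}{\pi t}(1-t)^{1-s}(t-\theta)^s\,\dd t .
\label{eq_stieltjes}
\end{equation}
Both sides extend to bounded analytic functions off $[-1,-\theta]$, have the same jump across this segment, and vanish at $R=0$. They are thus equal by Liouville's theorem. Note that $Q(s)=\int t^{s-1}\dd\nu_s$.

\subsection{The regime $r<\rc$}

Fix $\zeta>0$ and choose $D$ by
\begin{equation}
DG(1)=\ln\kappa+\tfrac12\ln\ln\kappa-\ln\big[2\sqrt\pi\,\theta^{1/4}(1-\sqrt\theta)\,\zeta\big].
\label{eq_scale1}
\end{equation}
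Then $\kappa De^{-DG(1)}(4\pi D\sqrt\theta)^{-1/2}\to\zeta$. Treating the wrong colors one at a time leads to the function
\[
\tU_W(v)=\kappa D\,\E\min(v,e^{\ell_2-\ell_1}).
\]

\begin{lemma}
\label{lem_pair}
Let $r<\rc$ and $x\le\sqrt D$.

(a) $U_{\cM W}\le\tU_W$, and the difference tends to $0$ for each fixed $v$.

(b) $x(\cB W)\ge c\zeta e^{cx}$.

(c) If $x$ is bounded, then $\tU_W(v)\le C\sqrt v$ for all $v$. Uniformly for $v$ in compact subsets of $(0,\infty)$,
\begin{equation}
\tU_W(v)=\frac{\zeta\sqrt v}\beta\sum_{\omega\in\Omega}\frac{v^{i\omega}}{\frac14+\omega^2}\,
e^{2\,\Real J_W(\frac12+i\omega)}+o(1).
\label{eq_series}
\end{equation}
\end{lemma}

\begin{proof}
(a) Put $r_a=e^{\ell_a-\ell_1}/v$ for $a\ge2$. Take $\rho\in(1,2)$, so that $s=1/(1+\rho)<1/2$. The difference $\sum_a\min(1,r_a)-\min(1,\sum_ar_a)$ is nonnegative. It is at most the sum of the $\min(1,r_a)$ with the largest term removed. It is therefore bounded both by $\sum_ar_a^s$ and by $\sum_{a<b}r_a^sr_b^s$.

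Given $\ell_1$, its expectation is thus at most $\min(\lambda,\lambda^2)\le\lambda^\rho$, where $\lambda=qZ(s)v^{-s}e^{-s\ell_1}$. Since $\E_1e^{-s\rho\ell}=Z(s)$,
\[
0\le\tU_W(v)-U_{\cM W}(v)\le v^s\,kD\,q^\rho\,e^{-DG(\rho)+O(\sqrt D)} .
\]
The right side is $k^{a(\rho)+o(1)}$, with $a(\rho)=1+r\rho-(1+r)G(\rho)/G(1)$. We have $a(1)=0$, and $a'(1)<0$ exactly when $r<\rc$. It suffices to take $\rho$ slightly above $1$.

(b), (c) Insert the identity
\[
\min(v,e^{-X})=\sqrt v\,e^{-X/2}e^{-|X+\ln v|/2}
=\sqrt v\int\frac{\dd\omega}{2\pi}\,\frac{v^{i\omega}e^{(-\frac12+i\omega)X}}{\frac14+\omega^2}
\]
with $X=\ell_1-\ell_2$. This gives
\[
\tU_W(v)=\kappa D\sqrt v\int\frac{\dd\omega}{2\pi}\,\frac{v^{i\omega}}{\frac14+\omega^2}\,|Z(\tfrac12+i\omega)|^2 .
\]
For $v=1$ the integrand is positive, and~(\ref{eq_Z}) gives $|Z(\frac12+i\omega)|\ge Z(\frac12)e^{-CD\omega^2}$. By Lemma~\ref{lem_Z}, $\tU_W(1)\ge c\kappa\sqrt D\,Z(\frac12)^2\ge c\zeta e^{cx}$. With part (a) and Lemma~\ref{lem_dec}(a), this proves (b).

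The bound $C\sqrt v$ follows from Lemma~\ref{lem_Z}(c). Each peak of $e^{-2D\sqrt\theta(1-\cos\beta\omega)}\dd\omega/2\pi$ has mass $(1+o(1))\beta^{-1}(4\pi D\sqrt\theta)^{-1/2}$, so Laplace's method gives~(\ref{eq_series}). The tail of the series is uniformly small by Lemma~\ref{lem_Z}(b).
\end{proof}

\subsection{The regime $r>\rc$}

Now let $\rho$ be the minimizer of Theorem~\ref{th_lead}. Then $s=1/(1+\rho)$ converges to a point of $(\frac12,1)$. Fix $\zeta>0$ and choose $D$ by
\begin{equation}
DG(\rho)=\ln k+\rho\ln q+\tfrac{1-\rho}2\ln D_*-\ln\zeta .
\label{eq_scale2}
\end{equation}
Put $w(W)=J_W(s)/s$. It lies between $cx$ and $Cx$, because $-C\le f_s'\le-c$.

\begin{lemma}
\label{lem_many}
Let $r>\rc$ and $x\le\sqrt D$.

(a) $x(\cB W)\ge c\zeta e^{cx}$, with $c$ independent of $\zeta$.

(b) If $x$ is bounded, then
\[
(1-\varepsilon_\beta)_+^2\,\zeta He^{w(W)}-o(1)\le w(\cB W)\le(1+\varepsilon_\beta)^2\,\zeta He^{w(W)}+o(1).
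\]
\end{lemma}

\begin{proof}
Let $\Sigma=\beta\sqrt{2\pi D\theta^s}$. Define $y$ by $qZ(s)e^{-sy}=\Sigma$, and put $p=q^\rho(Z(s)/\Sigma)^{1+\rho}$. For any function $g\ge0$,
\begin{equation}
\begin{split}
q\,\E_0\,g(\ell-y)&=\Sigma\,\E_s\big[e^{-s(\ell-y)}g(\ell-y)\big],\\
\E_1\,g(\ell-y)&=p\,\Sigma\,\E_s\big[e^{(1-s)(\ell-y)}g(\ell-y)\big].
\end{split}
\label{eq_tilt}
\end{equation}
Lemma~\ref{lem_Z}(a) and~(\ref{eq_scale2}) give
\begin{equation}
(k-1)Dp=\zeta\,(2\pi\beta^2\theta^s)^{-(1+\rho)/2}\exp\big[w(W)+O(x^2/D)+o(1)\big].
\label{eq_p}
\end{equation}
Since $\ln q=DG'(\rho)+O(\ln D)$, we also have $y=D\psi'(s)+O(x+\ln D)$.

Under $P_s$, the variable $\ell$ is a shifted compound Poisson variable with jumps bounded by $\beta$. By~(\ref{eq_Z}) its mean is $D\psi'(s)+O(x)$ and its variance is $D\beta^2\theta^s+O(x)$. By the Berry--Esseen theorem~\cite{Petrov}, its distribution function is within $C/\sqrt D$ of the Gaussian one with the same mean and variance. For a large enough constant $b$ it follows that
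\begin{equation}
\Sigma\,P_s(y\le\ell\le y+b)\ge c,\qquad\sup_t\ \Sigma\,P_s(t\le\ell\le t+b)\le C .
\label{eq_BE}
\end{equation}

(a) By~(\ref{eq_tilt}) and~(\ref{eq_BE}), $\ell_1$ falls in $[y,y+b]$ with probability at least $cp$. Independently, some other $\ell_a$ falls there with probability at least $c$. In that case $R\ge e^{-b}$. Now use~(\ref{eq_p}).

(b) For $0<a<1$, the function $h_a(t)=e^{-at}(1-\exp(-e^t))$ has Fourier transform $-\Gamma(-a+i\omega)$. The product formula for $\Gamma$ gives, for $\omega>0$,
\[
\left|\frac{\Gamma(-a+i\omega)}{\Gamma(-a)}\right|^2
=\prod_{j\ge0}\Big(1+\frac{\omega^2}{(j-a)^2}\Big)^{-1}
\le\frac{\pi\omega}{(1+\omega^2)\sinh\pi\omega}\le\frac\pi{2\sinh\pi\omega}.
\]
Let $h(t)$ be either $h_s(t)$ or $h_\rho(-st)$. For bounded $t$, compute $\Sigma\,\E_sh(\ell-y-t)$ by Fourier inversion. The peak at $0$ contributes $\int h+o(1)$, because $y-D\psi'(s)=o(\sqrt D)$. By Lemma~\ref{lem_Z}(b), the peak at any other $\omega\in\Omega$ contributes at most $|\widehat h(\omega)|+o(1)$ in absolute value. Therefore
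\begin{equation}
\Big|\Sigma\,\E_sh(\ell-y-t)-\int h\Big|\le\varepsilon_\beta\int h+o(1).
\label{eq_local}
\end{equation}

Let $\tau>0$. Given $\ell_1=y+t$, the expectation of $e^{-\tau R}$ is $(1-\lambda(t)/q)^{q-1}$, where by~(\ref{eq_tilt})
\[
\lambda(t)=\tau^se^{-st}\,\Sigma\,\E_sh_s(\ell-y-t+\ln\tau).
\]
By~(\ref{eq_BE}), $\lambda(t)\le C\tau^se^{-st}$ for all $t$ and $\tau$. The function $e^{(1-s)t}\min(1,C\tau^se^{-st})$ decays exponentially in both directions, since $\frac12<s<1$. Equations~(\ref{eq_tilt}) and~(\ref{eq_BE}) then have two consequences. First, $\E[1-e^{-\tau R}]\le Cp\tau^{1-s}$ for all $\tau$. Second, for fixed $\tau$, large values of $|t|$ contribute an arbitrarily small multiple of $p$.

For bounded $t$, Eq.~(\ref{eq_local}) places $\lambda(t)$, up to $o(1)$, between $b_-e^{-st}$ and $b_+e^{-st}$, where $b_\pm=(1\pm\varepsilon_\beta)_+\tau^s|\Gamma(-s)|$. Moreover $q\to\infty$, and for $b_\pm>0$
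\[
e^{(1-s)t}\big(1-\exp(-b_\pm e^{-st})\big)=b_\pm^\rho\,h_\rho(-st+\ln b_\pm).
\]
A second use of~(\ref{eq_local}) gives
\[
\E[1-e^{-\tau R}]=p\,\tau^{1-s}\,|\Gamma(-s)|^\rho\,\frac{|\Gamma(-\rho)|}s\,(F+o(1)),
\]
where $F$ stands for a factor between $(1-\varepsilon_\beta)_+^2$ and $(1+\varepsilon_\beta)^2$. Now write $R/(R+t)=\int_0^\infty(1-e^{-\tau R})te^{-t\tau}\dd\tau$ in~(\ref{eq_stieltjes}). By dominated convergence,
\[
\E\phi_s(R)=p\,s\,|\Gamma(-s)|^{1+\rho}\,\Gamma(1-\rho)\,Q(s)\,(F+o(1)).
\]
Multiplying by $(k-1)D/s$ and using~(\ref{eq_p}) proves (b).
\end{proof}

\section{The limit of large distance $n$}
\label{sec_n}

\subsection{The escape from the plateau}

If $x(W_n)$ is bounded uniformly in $n$ and $k$, then $\E_{W_n}T=1-O(1/(k\ln k))$ and there is reconstruction. The next lemma shows that there is no second plateau at a lower height.

\begin{lemma}
\label{lem_escape}
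In the setting of Lemma~\ref{lem_pair} or Lemma~\ref{lem_many}, there is a constant $x_0=x_0(\zeta)$ such that, for large $k$, reconstruction fails whenever $x(W_n)\ge x_0$ for some $n$. In the setting of Lemma~\ref{lem_many} one can take $x_0=0$ if $\zeta$ is large enough.
\end{lemma}

\begin{proof}
Choose $x_0$ so that $c\zeta e^{cx}\ge x+1$ for all $x\ge x_0$. Then $x$ grows until $x(W_{n'})\ge\sqrt D$ for some $n'$. Revealing the true color with a suitable probability shows that $W_{n'}$ is a degradation of a channel with $x=\sqrt D$. Hence $x(W_{n'+1})\ge c\zeta e^{c\sqrt D}$. Since $(\E T)^{k-1}\le e^{-x/D}$, Lemma~\ref{lem_decay} applies.
\end{proof}

\subsection{The threshold for $r>\rc$}

\begin{proof}[Proof of Theorem~\ref{th_many}]
If $(1+\varepsilon_\beta)^2\zeta H$ has a limit below $1/e$, Lemma~\ref{lem_many}(b) shows that the condition $w(W_n)\le1$ is preserved by the recursion. There is then reconstruction. If $\zeta$ is a large constant, there is none by Lemma~\ref{lem_escape}. By~(\ref{eq_scale2}), $\Delta$ is bounded and its limit points are at most $2\ln(1+\varepsilon_\beta)$.

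Suppose that $\varepsilon_\beta<1$ and that $(1-\varepsilon_\beta)^2\zeta H$ has a limit $a>1/e$. Then $ae^w-w\ge1+\ln a>0$ for all $w$. For large $k$, the sequence $w(W_n)$ therefore increases by a fixed amount at each step as long as $x(W_n)\le x_0$, and Lemma~\ref{lem_escape} applies. This gives the lower bound on the limit points.
\end{proof}

\subsection{The threshold for $r<\rc$}

We prove the first assertion of Theorem~\ref{th_pair}. For an even $\beta$-periodic measure $\mu$, put
\begin{equation}
U_\mu(v)=\int e^{X/2}\min(v,e^{-X})\,\dd\mu(X)
=\frac{\sqrt v}\beta\sum_{\omega\in\Omega}\frac{v^{i\omega}}{\frac14+\omega^2}\int_{[0,\beta)}e^{i\omega X}\dd\mu .
\label{eq_Umu}
\end{equation}
The second form is the Fourier series of $\int e^{-|X+\ln v|/2}\dd\mu(X)$ in the variable $\ln v$.

\medskip\noindent\emph{Finite distance.}
On the scale~(\ref{eq_scale1}), we claim that $U_{W_n}\to U_{\mu_n}$ pointwise for each fixed $n$. This holds for $n=0$. If it holds for $n$, then $x(W_n)$ is bounded. Equation~(\ref{eq_rep}), dominated convergence and Fubini's theorem give
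\[
2\,\Real J_{W_n}(\tfrac12+i\omega)\to\int K_\omega\,\dd\mu_n\qquad(\omega\in\Omega).
\]
Lemmas~\ref{lem_dec}(a) and~\ref{lem_pair}, together with~(\ref{eq_reduced}) and~(\ref{eq_Umu}), then give the claim for $n+1$. The convergence is uniform on compact sets, because the functions are increasing in $v$ and the limit is continuous. As a limit of nondecreasing sequences, $U_{\mu_n}$ is nondecreasing in $n$.

\medskip\noindent\emph{No reconstruction for $\zeta>\zd$.}
The masses $m_n$ are unbounded, and $U_{\mu_n}(1)\ge e^{-\beta/2}m_n$. For a suitable fixed $n$ and all large $k$ we thus have $x(W_n)\ge U_{W_n}(1)/2\ge x_0$. Lemma~\ref{lem_escape} concludes.

\medskip\noindent\emph{Reconstruction for $\zeta<\zd$.}
Choose $\zeta_0>\zeta$ for which the masses are bounded, and let $\mu_n$ now denote the iterates at $\zeta_0$. For $n\ge1$, the functions $\ln(U_{\mu_n}(v)/\sqrt v)$ are periodic and $\frac12$-Lipschitz in $\ln v$. They are bounded and nondecreasing in $n$, so they converge uniformly. We can therefore fix $n$ and $a>0$ with
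\begin{equation}
\frac\zeta{\zeta_0}\,U_{\mu_{n+1}}(v)\le U_{\mu_n}(v)-a\sqrt v\qquad\text{for all }v.
\label{eq_slack}
\end{equation}

Let $W^\circ$ be the channel of depth $n$ at the parameter $\zeta_0$. The values of $D$ at $\zeta$ and $\zeta_0$ have a ratio tending to $1$, so $U_{W^\circ}\to U_{\mu_n}$ in either normalization. From now on $D$ is the value at $\zeta$. Let $\delta>0$ and $p=\delta/((k-1)D)$. Define a channel $W^*$ as follows: with probability $p$ replace the input by an independent uniform color, then apply $W^\circ$. This noise will control the extreme values of $v$.

The channel $W^*$ is a degradation of $W^\circ$. Applying to $W^*$ the optimal list for $W^\circ$ gives an upper bound on the loss~(\ref{eq_risk}), so that
\begin{equation}
U_{W^\circ}(v)\le U_{W^*}(v)\le U_{W^\circ}(v)+\delta(1+v).
\label{eq_star1}
\end{equation}
It is also a degradation of the channel that outputs the modified input. That output is wrong with probability $p'=p(1-1/q)\ge p/2$, and its loss~(\ref{eq_risk}) is $\min(v,q-1,p'(1+v))$. Hence
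\begin{equation}
U_{W^*}(v)\ge\min\Big\{(k-1)D\min(v,q-1),\ \tfrac\delta2(1+v)\Big\}.
\label{eq_star2}
\end{equation}

By~(\ref{eq_star1}), $x(W^*)$ is bounded. By~(\ref{eq_rep}), $2\,\Real J_{W^*}(\frac12+i\omega)$ is within $C_\omega\delta+o(1)$ of $\int K_\omega\dd\mu_n$. These exponents are bounded above uniformly in $\omega\in\Omega$ and $\delta\le1$. Fix $\delta$ so small that, for large $k$, the series~(\ref{eq_series}) for $W^*$ is within $\frac a2\sqrt v$ of the left side of~(\ref{eq_slack}) for all $v$.

Now let $W$ be any channel with $U_W\le U_{W^*}$. Lemmas~\ref{lem_dec} and~\ref{lem_pair}(a) give, uniformly in $W$ and $v$,
\[
U_{\cB W}(v)\le\tU_{W^*}(v)+o(1)(1+v).
\]
By Lemma~\ref{lem_pair}(c) we can fix $v_0$ so that $\tU_{W^*}(v)\le\frac\delta4(1+v)$ outside $[1/v_0,v_0]$. There, $U_{\cB W}$ is smaller than both terms in the minimum~(\ref{eq_star2}). Inside $[1/v_0,v_0]$, Eqs.~(\ref{eq_series}), (\ref{eq_slack}) and~(\ref{eq_star1}) give
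\[
U_{\cB W}(v)\le U_{\mu_n}(v)-\tfrac a2\sqrt v+o(1)\le U_{W^\circ}(v)\le U_{W^*}(v).
\]
For large $k$ the condition $U_W\le U_{W^*}$ is thus preserved by $\cB$. It holds for $W_0$, hence at every depth. So $x$ remains bounded and there is reconstruction.

The expansion of Theorem~\ref{th_pair} now follows from~(\ref{eq_scale1}), once we know that $0<\zd<\infty$. This is shown next.

\subsection{Analytic bounds on $\gd$}

Let $\overline K(X)=\sum_{j\in\mathbb Z}K_0(X+j\beta)$. At $\omega=0$, the recursion~(\ref{eq_reduced}) reads $m_{n+1}=\zeta\exp\int_{[0,\beta)}\overline K\,\dd\mu_n$. For $b>0$, the iterates of $m\mapsto\zeta e^{bm}$ from $0$ are bounded if and only if $eb\zeta\le1$. Hence
\[
\min\overline K\le\frac1{e\,\zd}\le\max\overline K .
\]
By~(\ref{eq_stieltjes}),
\[
K_0(X)=\int_\theta^1\frac{t^{-1/2}\,\dd\nu_{1/2}(t)}{\cosh((X+\ln t)/2)} .
\]
In particular $\overline K$ is continuous and positive, so $0<\zd<\infty$. The Fourier transform of $1/\cosh(X/2)$ is $2\pi/\cosh\pi\omega$. The mean of $\overline K$ is therefore $2\pi Q(1/2)/\beta$, and its Fourier coefficient at $\omega\in\Omega$ is at most this mean divided by $\cosh\pi\omega$ in absolute value. This gives~(\ref{eq_gamma}) and completes the proof of Theorem~\ref{th_pair}.\qed

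\subsection{The leading order in all regimes}

\begin{proof}[Proof of Theorem~\ref{th_lead}]
Passing to subsequences, assume that $\ln q/\ln k\to r\in[0,\infty]$. Theorems~\ref{th_pair} and~\ref{th_many} cover finite $r\ne\rc$, and the Appendix covers $r=\infty$.

Let $r=\rc$, so that $D_*G'(1)\sim\ln q$ and $D_*(G(1)-G'(1))\sim\ln k$. Fix $\delta\in(0,1)$. The inequality $\min(1,\sum_ar_a)\le\sum_a\sqrt{r_a}$ gives
\[
x(\cB W)\le\kappa D\,Z(\tfrac12)^2+o(1).
\]
For $D=(1+\delta)D_*$ and $x\le1$ this tends to $0$, so there is reconstruction.

For $D=(1-\delta)D_*$, consider $W_1$. Its posterior is proportional to $\theta^{N_a}$, where the $N_a$ are independent Poisson variables, of mean $\theta D$ for the true color and $D$ for the others. By Stirling's formula, the true count equals $\lfloor\sqrt\theta D\rfloor$ with probability
\[
e^{-D(G(1)-G'(1))+o(D)}=k^{-1+\delta+o(1)}.
\]
Each other count takes this value with probability $e^{-DG'(1)+o(D)}=q^{-1+\delta+o(1)}$, so with probability $1-o(1)$ one of them does. A tie forces $T\le1/2$. Thus $1-\E_{W_1}T\ge k^{-1+\delta/2}$, and Lemma~\ref{lem_decay} applies.
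\end{proof}

\section{Conclusions and perspectives}
\label{sec_concl}

At fixed positive temperature, the reconstruction threshold of the coloring models is set by the reliability function of a Poisson channel. The mechanism proposed in~\cite{BS} survives: for $r<\rc$ the plateau lies at a distance $O(1/(k\ln k))$ from $1$, and the threshold can be computed by taking $k\to\infty$ before $n\to\infty$. Its universality is narrower than at zero temperature. One constant $\gd(\beta)$ serves all models with $r<\rc$, and graph coloring lies outside this class at every finite $\beta$.

Our estimates are not uniform as $\beta\to\infty$. In that limit the kernel of~(\ref{eq_reduced}) formally splits into two copies of the kernel of~\cite{BS}. This suggests that $-\ln(2\zd)$ tends to their constant $0.871$, and that for bicoloring the coefficient of $\ln\ln k$ passes from $\frac12$ to $1$ as $\beta$ grows to $2\ln\ln k$. We have not proved either statement.

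Two other questions remain. We obtained only the leading term at $r=\rc$, and when $k\to\infty$ with $\ln k=o(\ln q)$. We also expect the bounded term $\Delta$ of Theorem~\ref{th_many} to oscillate without converging, because the counts $N_a$ are integers.

\appendix
\section{The graph coloring case and the limit of many colors}

Here $q\to\infty$ with $\ln k=o(\ln q)$, and $D$ is of order $\ln q$. Recall that $I=G'(0)=u-\beta\theta$. We bound the recursion on both sides by a scalar one. For $\epsilon\in[0,1]$ put $D'=D(1-\epsilon)^{k-1}$ and
\[
F_\pm(\epsilon)=\Pb\big[uD'-\beta N\le\ln q\pm8\ln(kD)\big],
\]
where $N$ is Poisson of mean $\theta D'$. The variable $uD'-\beta N$ has mean $ID'$ and variance $VD'$.

\subsection{A decoder with erasures}

Suppose that each child reports its true color with probability $1-\epsilon$, reports a uniformly chosen wrong color with probability $\epsilon_{\rm w}\le(kD)^{-8}$, and is silent otherwise. Let $N_a$ count the hyperedges whose children all report $a$. Given the root color, these counts are independent Poisson variables. Their means, for the true color and for a wrong one, are respectively
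\begin{align*}
D\big[(1-\epsilon+\epsilon_{\rm w})^{k-1}-u(1-\epsilon)^{k-1}\big]&\le\theta D'+(kD)^{-7},\\
D\big[(1-\epsilon+\epsilon_{\rm w})^{k-1}-u(\epsilon_{\rm w}/(q-1))^{k-1}\big]&\ge D'.
\end{align*}
The root accepts the color $a$ if $uD'-\beta N_a>\ln q+8\ln(kD)$. It reports a color if that color is the only one accepted.

For a wrong color, $\E e^{uD'-\beta N_a}\le1$. By Markov's inequality, the probability that some wrong color is accepted is at most $(kD)^{-8}$. The report of the root is therefore of the same type as those of its children, with a parameter
\begin{equation}
\epsilon'\le F_+(\epsilon)+2(kD)^{-7}.
\label{eq_up}
\end{equation}
We start from $\epsilon=0$. If $\epsilon$ remains $o(1)$ uniformly in the depth, there is reconstruction.

\subsection{A channel with lists}

Let $L=\lceil D^3\rceil$. The \emph{list channel} of parameter $\epsilon$ reveals the color with probability $1-\epsilon$. Otherwise it reveals a uniformly random set of $L$ colors containing the true one. We claim that its image under $\cB$ is a degradation of a list channel of parameter
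\begin{equation}
\epsilon'\ge F_-(\epsilon)-O(D^{-3}).
\label{eq_down}
\end{equation}

Let $N_a$ count the hyperedges whose children are all revealed to have the color $a$. These counts are independent Poisson variables, of mean $\theta D'$ for the true color $\sigma$ and $D'$ for the others. All other hyperedges have $\max_aA(a)\le1/L$. The posterior is proportional to $\theta^{N_a}e^{\xi_a}$, where $\xi_a$ is the sum of $\ln(1-uA(a))$ over those other hyperedges.

We have $\int A(a)\,\dd\Lambda=D$. So $\xi_a$ has jumps $O(1/L)$, variance $O(D/L)$, and mean $\overline\xi+O(D/L)$, with $\overline\xi$ independent of $a$ and $\sigma$. By Bernstein's inequality, $\max_a|\xi_a-\overline\xi|\le1$ except with probability $2qe^{-cD^2}=O(D^{-3})$.

Now reveal in addition the set $S=\{a:N_a=N_\sigma\}$. The new posterior is the old one conditioned on $S$. If $|S|\ge e^2L$ and $\max_a|\xi_a-\overline\xi|\le1$, all its entries are at most $1/L$. It is then a convex combination of uniform distributions on sets of size $L$, since these are the extreme points of the set of such vectors. We can thus reveal one such set, in such a way that the posterior becomes uniform on it. In all other cases we reveal $\sigma$. Making these choices after a random relabeling of the colors preserves the symmetry, and the result is a list channel.

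It remains to estimate $|S|$. Let $p_1$ and $p_0$ be the Poisson laws of means $\theta D'$ and $D'$, so that $p_0(j)=e^{-(uD'-\beta j)}p_1(j)$. The event $p_1(N_\sigma)<D^{-4}$ has probability at most $(2D+1)D^{-4}+\Pb(N_\sigma>2D)=O(D^{-3})$. Outside this event, the inequality $uD'-\beta N_\sigma\le\ln q-8\ln(kD)$ implies $p_0(N_\sigma)\ge D^4/q$. Given such an $N_\sigma$, the variable $|S|-1$ is binomial with mean at least $D^4/2$. By Chebyshev's inequality it exceeds $e^2L$ except with probability $O(D^{-4})$. This proves~(\ref{eq_down}).

In iterating~(\ref{eq_down}) we may lower $\epsilon$ at any step, since this only adds information. If we reach $\epsilon=1-O(D^{-3})$, then $\E T\le1-\epsilon+1/L=O(D^{-3})$, and Lemma~\ref{lem_decay} excludes reconstruction.

\subsection{The determination of the threshold}

\begin{proof}[Proof of Theorem~\ref{th_lead} for $r=\infty$]
Since $G(\rho)/\rho$ increases to $I$ as $\rho\downarrow0$, we have $D_*\sim\ln q/I$. Fix $\delta\in(0,1)$. If $ID=(1+\delta)\ln q$ and $\epsilon\le1/(kD)$, Chernoff's bound gives $F_+(\epsilon)\le q^{-c}$. By~(\ref{eq_up}) the condition $\epsilon\le1/(kD)$ is preserved, and there is reconstruction. If $ID=(1-\delta)\ln q$, then $F_-(0)\ge1-q^{-c}$, and one use of~(\ref{eq_down}) excludes reconstruction.
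\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_graph}]
Let $k$ be fixed. Write $\varphi$ and $\overline\Phi$ for the density and the upper tail of the standard Gaussian law, and put
\[
g=\frac{ID-\ln q}{\sqrt{VD}},\qquad B=(k-1)I\sqrt{D/V}.
\]
Fix $\zeta>0$ and choose $D\sim\ln q/I$ so that $g>0$ and $B\varphi(g)=\zeta$. Then $g^2\sim\ln D$. We measure $\epsilon$ by $x=gB\epsilon$.

For $0\le x\le g^2$ we have $\epsilon=O(g/\sqrt D)$ and
\[
\frac{ID'-\ln q\mp8\ln(kD)}{\sqrt{VD'}}=g-\frac xg+O\Big(\frac{\ln D}{\sqrt D}\Big).
\]
Cram\'er's theorem~\cite{Petrov} states that a Poisson variable of mean $\lambda$ exceeds $\lambda+t\sqrt\lambda$ with probability $(1+o(1))\overline\Phi(t)$, uniformly for $|t|=o(\lambda^{1/6})$. Hence $F_\pm(\epsilon)=(1+o(1))\overline\Phi(g-x/g)$ in this range. This is at least $c/(g\sqrt D)$, so the additive errors in~(\ref{eq_up}) and~(\ref{eq_down}) are negligible. Both bounds thus take the form
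\[
x'=(1+o(1))\,\zeta\,\frac{g\,\overline\Phi(g-x/g)}{\varphi(g)} .
\]

For bounded $x$ this equals $(1+o(1))\zeta e^x$. If $\zeta<1/e$, the decoder therefore preserves the condition $x\le1$, and there is reconstruction.

Let $\zeta>1/e$. The ratio $\overline\Phi/\varphi$ is decreasing, so for the list channel and $x\le g^2$,
\[
x'\ge(1-o(1))\,\zeta\exp\big(x-x^2/(2g^2)\big).
\]
This exceeds $x+c$ on the whole range. For bounded $x$ it does so because $\zeta>1/e$, and for large $x$ because the exponent is at least $x/2$. After finitely many steps we may thus take $x=g^2$. The next step gives $\epsilon'\ge\frac12-o(1)$, and we may take $\epsilon=1/3$. Then $ID'\le0.7\ln q$, so $F_-(1/3)\ge1-q^{-c}$. One more step excludes reconstruction.

The threshold therefore lies at $B\varphi(g)=1/e+o(1)$, that is, at
\[
g^2=\ln\ln q+2+\ln\frac{(k-1)^2I}{2\pi V}+o(1).
\]
Finally $(ID-\ln q)^2=VDg^2=\frac VI\ln q\,(g^2+o(1))$, which is the statement.
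\end{proof}

\begin{thebibliography}{99}
\bibitem{KMRSZ} F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborov\'a, Gibbs states and the set of solutions of random constraint satisfaction problems, Proc. Natl. Acad. Sci. 104, 10318 (2007).
\bibitem{MS} A. Montanari and G. Semerjian, Rigorous inequalities between length and time scales in glassy systems, J. Stat. Phys. 125, 23 (2006).
\bibitem{MM} M. M\'ezard and A. Montanari, Reconstruction on trees and spin glass transition, J. Stat. Phys. 124, 1317 (2006).
\bibitem{CEJKK} A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang and T. Kapetanopoulos, Charting the replica symmetric phase, Commun. Math. Phys. 359, 603 (2018).
\bibitem{Sly} A. Sly, Reconstruction of random colourings, Commun. Math. Phys. 288, 943 (2009).
\bibitem{SlyZhang} A. Sly and Y. Zhang, Reconstruction of colourings without freezing, arXiv:1610.02770.
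\bibitem{MRT} A. Montanari, R. Restrepo and P. Tetali, Reconstruction and clustering in random constraint satisfaction problems, arXiv:0904.2751.
\bibitem{GDSZ} M. Gabri\'e, V. Dani, G. Semerjian and L. Zdeborov\'a, Phase transitions in the $q$-coloring of random hypergraphs, arXiv:1707.01983.
\bibitem{BS} L. Budzynski and G. Semerjian, The asymptotics of the clustering transition for random constraint satisfaction problems, arXiv:1911.09377.
\bibitem{WYYZ} C. Wang, Y. Yin, Y. Yu and Y. Zhang, Single-variable connectivity in random $k$-SAT, arXiv:2611.05981.
\bibitem{FK} M. Formentin and C. K\"ulske, On the purity of the free boundary condition Potts measure on random trees, arXiv:0810.0677.
\bibitem{GP} Y. Gu and Y. Polyanskiy, Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems, Commun. Math. Phys. 404, 769 (2023).
\bibitem{SlyPotts} A. Sly, Reconstruction of symmetric Potts models, arXiv:0811.1208.
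\bibitem{masked} Sampling from the antiferromagnetic Potts model via masked diffusions and belief propagation, arXiv:2612.45123.
\bibitem{FLPR} U. Ferrari, L. Leuzzi, G. Parisi and T. Rizzo, Two-step relaxation next to dynamic arrest in mean-field glasses: spherical and Ising $p$-spin model, Phys. Rev. B 86, 014204 (2012).
\bibitem{EA} A. El Alaoui, Near-optimal shattering in the Ising pure $p$-spin and rarity of solutions returned by stable algorithms, arXiv:2412.03511.
\bibitem{Gallager} R. G. Gallager, A simple derivation of the coding theorem and some applications, IEEE Trans. Inf. Theory 11, 3 (1965).
\bibitem{Wyner} A. D. Wyner, Capacity and error exponent for the direct detection photon channel, IEEE Trans. Inf. Theory 34, 1449 (1988).
\bibitem{AW} Y. Altu\u{g} and A. B. Wagner, Refinement of the random coding bound, IEEE Trans. Inf. Theory 60, 6005 (2014).
\bibitem{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u, Channel coding rate in the finite blocklength regime, IEEE Trans. Inf. Theory 56, 2307 (2010).
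\bibitem{Strassen} V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36, 423 (1965).
\bibitem{Petrov} V. V. Petrov, \emph{Sums of Independent Random Variables}, Springer (1975).
\end{thebibliography}

\end{document}
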